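\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ECP}{\mathrm{ECP}}
\newcommand{\ECC}{\mathrm{ECC}}
\newcommand{\Sc}{\mathrm{Sc}}

\title[The communication cost of telling two shapes apart]{Euler Characteristic Curves and Profiles: the communication cost of telling two shapes apart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Euler Characteristic Profile of a filtered complex is easy to compute when the complex is spread over several machines. So is its support, the set of parameters at which it is nonempty. We prove a converse. Fix two different $n$-parameter filtered homotopy types of finite complexes of dimension at most $d$, and let $r=\min(d,2n)$. A fixed number $k>r$ of machines share a complex with at most $N$ cells that has one of the two types, and must decide which. If the profiles or the supports differ, a constant number of bits of communication suffices. Otherwise $\Omega(N^{1/r})$ bits are needed in the worst case, even with randomness, interaction and unlimited computing power. For one parameter this dichotomy holds with three machines in every dimension, and it fails with two. For $n>d$ the threshold of $d+1$ machines is also sharp. An invariant that must be computed on all complexes costs $\Omega(N)$ bits already with two machines, unless it is a function of the profile and the support. We derive limits on the stability of distributed one-parameter invariants, and prove a version of the two-machine result for persistence diagrams of grayscale images.
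\end{abstract}

\maketitle

\section{Introduction}

Persistent homology is the usual summary of a filtered complex in Topological Data Analysis, but computing it is demanding once the data no longer fit on one machine \cite{BKR}. For such data D{\l}otko and Gurnari \cite{DG} proposed the Euler Characteristic Curve (ECC) and its multiparameter version, the Euler Characteristic Profile (ECP). Every cell contributes $\pm1$ at its filtration value, so each machine can process its own cells and report the totals. These summaries have streaming algorithms \cite{HW} and a growing range of uses \cite{HL,KMM,MSD}. They also have two evident weaknesses. They forget a great deal: two points and a $2$-sphere look the same. And they are stable for the $1$-Wasserstein distance but not for the bottleneck distance.

One would like a distributed summary without these weaknesses, or at least a distributed test tailored to a particular pair of shapes. In this paper we show that both weaknesses are forced by distributed computation itself. Apart from the profile, the only information that survives is the \emph{support}, the set of parameters at which the complex is nonempty. All our lower bounds are unconditional worst-case bounds on communication. The contributions are the following.
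\begin{itemize}
\item A dichotomy for every pair of shapes (Theorem \ref{thm:main}). Let $X_0,X_1$ be inequivalent $n$-parameter complexes of dimension at most $d$, and let $r=\min(d,2n)$. Any fixed number $k>r$ of machines can decide with $O(1)$ bits whether an input with at most $N$ cells is equivalent to $X_0$ or to $X_1$, if the profiles or supports differ. Otherwise they need $\Omega(N^{1/r})$ bits.
\item Examples in which fewer machines see more (Section \ref{sec:examples}). The least number of machines for which a constant versus polynomial dichotomy holds is exactly $3$ for $n=1$ and $d\ge2$, exactly $d+1$ for $n>d$, and of order $\min(n,d)$ in general.
\item A classification of distributed invariants (Theorem \ref{thm:inv}). With bounded dimension and finitely many filtration values, a filtered homotopy invariant either is a function of the profile and the support and costs $O(\log N)$ bits, or costs $\Omega(N)$ bits even with two machines.
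\item A converse to the stability theorem of \cite{DG} (Theorem \ref{thm:stab}). On one-parameter complexes with a given minimum, a cheaply distributed invariant that is Wasserstein Lipschitz is a Lipschitz function of the ECC in $L_1$. One that is bottleneck stable depends only on the final Euler characteristic.
\item A version of the classification for functions of the persistence diagrams of grayscale images, in every dimension at least two (Theorem \ref{thm:image}).
\end{itemize}

Classical characterizations of the Euler characteristic assume that the invariant has a special form. Watts \cite{Watts} assumes additivity, Levitt \cite{Levitt} assumes a sum of local terms, and Minsky and Papert \cite{MP} assume a perceptron of bounded order on planar figures. Theorems \ref{thm:inv} and \ref{thm:image} replace such assumptions by a bound on communication. Their proofs follow the strategy of \cite{MP}, which joins two shapes by a chain of elementary moves. That strategy says nothing about an algorithm that has to be correct only at the two ends of the chain, and Section \ref{sec:examples} shows that such algorithms can do more. Theorem \ref{thm:main} therefore needs a different construction. Communication and streaming lower bounds are known for particular topological questions, such as connectivity \cite{HMT} and counting cycles \cite{VY}. Kolbe and Mayr \cite{KM} recently related the running time of approximate persistent homology to that of matrix rank. We know of no earlier communication bound that covers every pair of homotopy types with the same Euler characteristic, even without a filtration. Our construction adapts the description of classifying spaces by labelled points on an interval \cite{McCord}. The reduction to three machines was suggested by Thomason's classification of dense subcategories by $K_0$ \cite{Thomason}, although that result is not used.

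\section{Euler characteristic profiles (and distributed complexes)}

We order $\R^n$ coordinatewise and write $p\vee p'$ for the coordinatewise maximum.

\begin{definition}
An \emph{$n$-parameter filtered complex} is a finite CW complex $K$ with a \emph{grade} $f(\sigma)\in\R^n$ for each cell, such that the cells of grade at most $p$ form a subcomplex $K_p$ for every $p$. A point has the grade of the open cell containing it. The \emph{Euler Characteristic Profile} of $K$ is $\ECP(K,p)=\chi(K_p)$. For $n=1$ it is the \emph{Euler Characteristic Curve} $\ECC(K)$. The \emph{support} of $K$ is $\{p: K_p\neq\emptyset\}$.
\end{definition}

For $n=1$ the support just records the minimum of $f$. The profile does not determine it, since a circle and the empty set have the same Euler characteristic.

\begin{definition}
A map $g:K\to L$ is \emph{filtered} if $g(K_p)\subseteq L_p$ for all $p$. It is an \emph{equivalence} if each restriction $K_p\to L_p$ is a homotopy equivalence, and we then write $K\simeq L$. An \emph{invariant} is any function that takes the same value on equivalent complexes.
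\end{definition}

By the cell-by-cell proof of Whitehead's theorem, an equivalence has a filtered homotopy inverse; see \cite{DZ}. Persistence modules, their diagrams and all vectorizations of these are invariants. We often use the gluing lemma, one level $p$ at a time: pushouts along inclusions of subcomplexes preserve equivalences. In particular, if $A\subseteq K$ and one of the maps $A\to K$, $A\to L$ is an equivalence, then so is the opposite map into $K\cup_A L$.

\begin{definition}
A \emph{distributed complex} of size $N$ is a filtered simplicial complex $K$ with at most $N$ simplices and vertices in $\{1,\dots,N\}$, together with a cover by subcomplexes $K^1,\dots,K^k$. Machine $j$ receives the simplices of $K^j$, their grades, and for each of them the list of machines that hold it. The cover has \emph{overlap} $h$ if, for each vertex $v$, the subcomplex induced on the vertices within $h$ edges of $v$ lies in some $K^j$.

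In a \emph{protocol} the machines write bits on a common blackboard. They may use any number of rounds, shared random bits and unlimited local computation. At the end the first machine must give the answer, correctly with probability at least $2/3$. The \emph{cost} is the largest number of bits written.
\end{definition}

The algorithms of \cite{DG} inspect only the immediate neighbourhood of each vertex or voxel. Our lower bounds allow any fixed overlap. Asymptotic constants may depend on everything except the size of the input. A protocol \emph{separates} $X_0$ from $X_1$ if it answers $q$ whenever $K\simeq X_q$. Nothing is required of it on other inputs.

\begin{proposition}\label{prop:upper}
If $X_0$ and $X_1$ have different profiles or different supports, they can be separated at cost $O(1)$. If all grades lie in a known finite set $\Gamma$, the profile and the support can be computed at cost $O(k|\Gamma|\log N)$.
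\end{proposition}

\begin{proof}
Let each simplex be counted by the first machine that holds it. If the profiles differ at $p$, each machine writes its signed count of simplices of grade at most $p$, modulo an integer larger than the absolute difference. If the supports differ at $p$, it writes whether it has such a simplex. For the second claim it writes the exact count and this bit for the simplices of each grade in $\Gamma$.
\end{proof}

We use two results from communication complexity. Let $x=(x^1,\dots,x^k)$ with $x^j\in\{0,1\}^m$ and $k\ge2$, and suppose that player $j$ sees all of $x$ except $x^j$.

\begin{theorem}[Babai, Nisan and Szegedy \cite{BNS}]\label{thm:bns}
For fixed $k$, every protocol for
\[
s(x)=\sum_{i=1}^m x^1_ix^2_i\cdots x^k_i \bmod 2
\]
has cost $\Omega(m)$.
\end{theorem}

\begin{theorem}[\cite{KS,Razborov}]\label{thm:disj}
For $k=2$, deciding whether $x^1_i=x^2_i=1$ for some $i$ has cost $\Omega(m)$, even if it is known that there is at most one such $i$.
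\end{theorem}

\section{Families of complexes}

Our aim is to build a complex that is equivalent to $X_{s(x)}$, although each of its cells depends on only a few bits of $x$. We work with finite simplicial sets, identified with their realizations, because they are closed under products, subobjects and quotients. Their cells are the nondegenerate simplices.

\subsection{From families to lower bounds}

A \emph{literal} is a statement $x^j_i=0$ or $x^j_i=1$. A \emph{label} is a grade together with a set of literals. Labels are ordered componentwise, using inclusion for the sets of literals.

\begin{definition}
A \emph{family of order $r$} consists, for each $m$, of a simplicial set $U$ with a label on every point, such that the points with label below any given label form a subcomplex. We require that $U$ has $O(m^r)$ cells, that each label has at most $r$ literals, that the dimension is bounded, and that the grades lie in a finite set independent of $m$. We write $U(x)$ for the filtered subcomplex on which all literals are true. A subcomplex is \emph{fixed} if it carries no literals.
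\end{definition}

\begin{proposition}\label{prop:reduction}
Let $X_0\not\simeq X_1$ and $1\le r<k$. Suppose that a family of order $r$ satisfies $U(x)\simeq X_{s(x)}$ for all $x$. Then $k$ machines need $\Omega(N^{1/r})$ bits to separate $X_0$ from $X_1$. The hard inputs are flag complexes of dimension at most $\dim U$, their grades occur in $U$, and the grade of each simplex is the maximum of the grades of its vertices. After increasing the dimension by at most $k-1$, any fixed overlap $h$ can be required.
\end{proposition}

\begin{proof}
Let $\widetilde U$ be the order complex of the poset of nondegenerate simplices of the Kan subdivision of $U$. It is connected to $U$ by a zigzag of weak equivalences that is natural in $U$; see \cite[Section 4]{Jardine} or \cite[Section 2.5]{WJR}. Each vertex of $\widetilde U$ is carried by a cell of $U$, and we give it the label of that cell. The vertices of a simplex form a chain, and the simplex gets the largest of their labels. A subcomplex of $U$ corresponds to the subcomplex induced on the vertices it carries. By naturality $\widetilde U(x)\simeq U(x)$. Since the dimension is bounded, $\widetilde U$ has $O(m^r)$ simplices.

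Let $\widetilde U^j$ consist of the simplices with no literal about $x^j$. These subcomplexes cover $\widetilde U$ because $r<k$. Put $K=\widetilde U(x)$ and $K^j=K\cap\widetilde U^j$. Player $j$ can construct the whole input of machine $j$ without seeing $x^j$. A separating protocol therefore computes $s(x)$, and Theorem \ref{thm:bns} gives the bound.

To obtain overlap $h$, first replace $U$ by
\[
\{(u,t)\in U\times\Delta^{k-1} : t_j=0 \text{ whenever $u$ has a literal about } x^j\},
\]
with the labels of $U$. This is the Mayer--Vietoris blowup of the cover, so its projection is a homotopy equivalence over each $U(x)_p$ \cite{Segal}. Triangulate $\Delta^{k-1}$ so that every coordinate varies by less than $1/(k(h+1))$ on each simplex, and proceed as before. Each vertex $v$ now lies over a simplex of this triangulation, and adjacent vertices lie over nested simplices. The simplex under $v$ has a point with $t_j\ge 1/k$ for some $j$. All vertices within $h$ edges of $v$ then lie over simplices on which $t_j>0$, so they have no literal about $x^j$.
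\end{proof}

\begin{definition}
A \emph{switch} is a family $T$, without grades, with two fixed vertices $0$ and $1$ such that every $T(x)$ strongly deformation retracts onto $\{0,1\}$.
\end{definition}

The basic switch $G$ is the configuration graph of the computation of $s$, a familiar device in space complexity \cite{CM}. Read the bits in the order $x^1_1,\dots,x^k_1,x^1_2,\dots$, remembering the current sum and the current product. The vertices of $G$ are the $O(m)$ states of this computation, with the final states merged into two sinks $0$ and $1$. Every other state has two outgoing edges, labelled by the two literals about the next bit. Thus $G$ has order $1$, and $G(x)$ consists of two trees, one containing each sink. The initial state $o$, called the \emph{root}, lies in the tree of $s(x)$.

\subsection{Matching the cells}

A \emph{colouring} of a simplicial complex assigns colours in $\{0,\dots,d\}$ to its vertices, so that the vertices of each simplex $\sigma$ have distinct colours. Let $c(\sigma)$ be the set of these colours. The barycentric subdivision of a complex of dimension at most $d$ has such a colouring. By simplicial approximation of attaching maps, every filtered complex is therefore equivalent to a coloured one of the same dimension and with the same set of grades. Two coloured complexes are \emph{matched} if we are given a bijection between their simplices that preserves colour sets and grades. It need not preserve faces.

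\begin{lemma}\label{lem:match}
Let $X_0,X_1$ be coloured with $d+1$ colours and have the same profile and support. They can be enlarged to matched complexes by repeatedly attaching a simplex at a single vertex. The inclusions are equivalences, and no new grades are used. A common coloured subcomplex can be matched with itself.
\end{lemma}

\begin{proof}
Let $p$ be a grade occurring in either complex. By induction over these grades, equality of the profiles implies that the two signed counts of simplices of grade exactly $p$ agree. Record the simplices of grade $p$ in each complex by an integer vector indexed by nonempty colour sets. Let $w_A$ be the indicator vector of the nonempty subsets of $A$. The vectors $w_A$ form a $\Z$-basis, and each has signed count $1$.

Attach a simplex with colour set $A$ at a vertex of colour $i\in A$ and grade at most $p$, and give all new faces grade $p$. This is an equivalence, and it adds $w_A-w_{\{i\}}$ to the vector. As $p$ lies in both supports, we can first attach a simplex with all colours to each complex. After that, every such move is available.

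The difference of the two vectors is $\sum a_Aw_A$ with $\sum a_A=0$. It is an integer combination of the vectors $w_A-w_{\{i\}}$ with $i\in A$, because every $A$ is linked to the full colour set through a singleton. Perform the moves with positive coefficients in one complex and those with negative coefficients in the other. Doing this for every $p$ makes all the counts equal. The identity on a common subcomplex then extends to a matching.
\end{proof}

\subsection{Spaces of words}

Matched complexes have the same cells and two different systems of face maps. We let every passage to a face run through a switch, which selects the system to be used. The difficulty is that the two systems satisfy no relation when they are mixed. The next construction includes the mixed compositions, but in such a way that they can be deformed away.

\begin{proposition}\label{prop:words}
Let $X_0,X_1$ be matched, with $d+1$ colours. Let $T$ be a switch of order $r_T$, and let $Z$ be a family of order $r_Z$ which, apart from its grades, is a subfamily of $T$. Write $Z^q(x)$ for the part of $Z(x)$ lying in the component of $q$ in $T(x)$. There is a family $E$ of order $r_Z+d\,r_T$ with embeddings
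\[
\bigl(Z^0(x)\times X_0\bigr)\sqcup\bigl(Z^1(x)\times X_1\bigr)\longrightarrow E(x)
\]
that are equivalences. Products are graded by the maximum. If $0\in Z$, the image of $\{0\}\times X_0$ is a fixed subcomplex, the same for all $x$.
\end{proposition}

\begin{proof}
Identify the simplices of $X_0$ and $X_1$ by the matching. For $\emptyset\ne A\subseteq c(\sigma)$, let $\partial^q_A\sigma$ be the face of $\sigma$ in $X_q$ with colour set $A$.

\underline{Step 1: the space.} For $z\in Z$ define the \emph{track}
\[
\Theta_z=\bigl(\{z\}\times[0,1]\bigr)\cup\bigl(T\times[1,2]\bigr)\cup\bigl(\{0,1\}\times[2,3]\bigr)\subseteq T\times[0,3].
\]
The second coordinate of $\theta\in\Theta_z$ is its \emph{height} $|\theta|$. A \emph{word} is a tuple
\[
(z;\ \sigma;\ \theta_1,A_1;\ \dots;\ \theta_\ell,A_\ell),\qquad \ell\ge0,
\]
with $\theta_i\in\Theta_z$ and
\[
c(\sigma)\supsetneq A_1\supsetneq\dots\supsetneq A_\ell\neq\emptyset,\qquad |\theta_1|\ge\dots\ge|\theta_\ell|.
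\]
Note that $\ell\le d$. Let $E$ be the space of words modulo the following rules.
\begin{enumerate}
\item[(R1)] If $|\theta_\ell|=0$, delete $\theta_\ell,A_\ell$.
\item[(R2)] If $\theta_i=\theta_{i+1}$, delete $\theta_i,A_i$.
\item[(R3)] If $\theta_1=(q,3)$, delete $\theta_1,A_1$ and replace $\sigma$ by $\partial^q_{A_1}\sigma$.
\end{enumerate}
Regard $[0,3]$ as a path with three increasing edges. For given $\sigma,A_1,\dots,A_\ell$, the words form a simplicial subset of $Z\times(T\times[0,3])^\ell$. The rules are simplicial maps defined on simplicial subsets. Hence $E$ is a simplicial set of bounded dimension with $O(m^{r_Z+dr_T})$ cells.

\underline{Step 2: the labels.} Every rule shortens a word. Two different applications to the same word can be continued to a common result. This is immediate unless $\theta_1=\theta_2=(q,3)$, in which case it follows from $\partial^q_{A_2}\partial^q_{A_1}=\partial^q_{A_2}$. So every point of $E$ has a unique reduced word.

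Give a word the grade $f(z)\vee f(\sigma)$ and all the literals of $z,\theta_1,\dots,\theta_\ell$. Give a point of $E$ the label of its reduced word. The rules never increase labels. The points below a given label are therefore the image of the words below it, and they form a subcomplex. Thus $E$ is a family of the stated order. By uniqueness of reduced words, $E(x)$ is the result of the same construction applied to $Z(x)$ and $T(x)$. From now on we fix $x$ and use these two spaces.

\underline{Step 3: the embedding.} Let $\rho_\lambda$, $0\le\lambda\le1$, be a strong deformation retraction of $T(x)$ onto $\{0,1\}$, with $\rho_0$ the identity. For $z\in Z^q(x)$, let $P_z\subseteq\Theta_z$ be the arc whose point at height $u$ is
\[
(z,u)\ \text{ for } u\le1,\qquad (\rho_{u-1}(z),u)\ \text{ for } 1\le u\le2,\qquad (q,u)\ \text{ for } u\ge2 .
\]
Let $E'\subseteq E(x)$ be the image of the words with all $\theta_i\in P_z$. To such a word, with heights $u_1\ge\dots\ge u_\ell$, associate $z$ and the point of $X_q$ with coordinates
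\[
\tfrac13\,(3-u_1,\ u_1-u_2,\ \dots,\ u_{\ell-1}-u_\ell,\ u_\ell)
\]
with respect to the barycentres of $\sigma,\partial^q_{A_1}\sigma,\dots,\partial^q_{A_\ell}\sigma$. For $\ell=0$ take the barycentre of $\sigma$. The three rules delete exactly the zero coordinates. So this is a grade-preserving homeomorphism between $E'$ and the disjoint union in the statement. For $z=0$ we have $P_z=\{0\}\times[0,3]$, which proves the last claim.

\underline{Step 4: the deformation.} Call a self-map of $\Theta_z$ \emph{admissible} if it fixes $(z,0)$, $(0,3)$ and $(1,3)$, and acts on heights by a nondecreasing function. Applying an admissible map to all the $\theta_i$ respects the rules and does not increase grades. We deform the identity through admissible maps in three successive stages. Each has a time parameter $\lambda\in[0,1]$ and is continuous in $z$.

First, send $(t,u)$ to $(t,(1-\lambda)u+\lambda\alpha(u))$, where $\alpha(u)=\max(u,\min(2u,2))$. At the end the image is
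\[
(\{z\}\times[0,2])\cup(T(x)\times\{2\})\cup(\{0,1\}\times[2,3]).
\]
Second, send $(t,u)$ to $(\rho_{\lambda(u-1)}(t),u)$ for $1\le u\le2$, and fix all other points. For $z\in Z^q(x)$, the image is now the union of the disjoint arcs $P_z$ and $\{1-q\}\times[2,3]$. Third, slide along these arcs from height $u$ to height $\min(3,(1+\lambda/2)u)$.

The final map takes $\Theta_z$ into $P_z\cup\{(1-q,3)\}$. In any word the entries of height $3$ come first, and (R3) removes them. We have thus deformed the identity of $E(x)$, through filtered maps, to a map $g:E(x)\to E'$. On $E'$ the map $g$ is induced by a nondecreasing self-map of $P_z$ that fixes its ends. Linear interpolation of heights gives a filtered homotopy within $E'$ from $g|_{E'}$ to the identity. Hence $E'\subseteq E(x)$ is an equivalence.
\end{proof}

\begin{corollary}\label{cor:dim}
Let $X_0,X_1$ be coloured with $d+1$ colours and have the same profile and support. Let $R$ be a common coloured filtered subcomplex, possibly empty. There is a family $U$ of order $d$ that contains as a fixed subcomplex a subdivision of $R$ independent of $m$, and there are equivalences $X_{s(x)}\to U(x)$ that are the identity on $R$.
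\end{corollary}

\begin{proof}
By Lemma \ref{lem:match} we may assume that the complexes are matched and that $R$ is matched with itself. Apply Proposition \ref{prop:words} with $T=G$ and $Z=\{o\}$, where $o$ has a grade below all the others. This gives a family $E$ of order $d$ and equivalences $X_{s(x)}\to E(x)$.

Let $E_R\subseteq E$ consist of the words with $\sigma\in R$. On $R$ the two systems of face maps agree. Replacing each $\theta_i$ by its height therefore defines a simplicial map $\pi$ from $E_R$ to the space $R'$ of words with $\sigma\in R$ and entries in $[0,3]$. As in Step 3, $R'$ is a subdivision of $R$. The composite $R\to E_R(x)\to R'$ is the identity, and the first map is an equivalence by Proposition \ref{prop:words} for the pair $R,R$. So $\pi$ is an equivalence on every $E_R(x)$. By the gluing lemma, $U=E\cup_\pi R'$ has the required properties.
\end{proof}

\section{Lower bounds for Euler Characteristic Curves and Profiles}

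Corollary \ref{cor:dim} already gives a lower bound for $d+1$ machines. We now remove the dependence on the dimension.

\subsection{Euler Characteristic Curves}

In this subsection every complex has a base vertex $*$ of grade $p_0$, and all grades are at least $p_0$. A nonempty one-parameter complex always has such a vertex. The argument applies to any number of parameters, and we will need that generality.

\begin{definition}
A \emph{selector} for $(X_0,X_1)$ is a family $F$ of order $2$ that contains the wedge $X_0\vee X_1$ as a fixed subcomplex, such that the inclusion $X_{s(x)}\subseteq F(x)$ is an equivalence for every $x$.
\end{definition}

\begin{proposition}\label{prop:pointed}
If two filtered simplicial complexes $X_0,X_1$ have the same profile and base vertices of the same least grade, then $(X_0,X_1)$ has a selector.
\end{proposition}

\begin{proof}
Selectors can be composed. Let $F$ be a selector for $(V_0,V_1)$ and $F'$ one for $(V_1,V_2)$, and consider $F\cup_{V_1}F'$. If $s(x)=0$, then $V_1\subseteq F'(x)$ is an equivalence, so the union is equivalent to $F(x)$ and hence to $V_0$. If $s(x)=1$, then $V_1\subseteq F(x)$ is an equivalence, so the union is equivalent to $F'(x)$ and hence to $V_2$. All these equivalences are inclusions, so the union is a selector for $(V_0,V_2)$. Selectors can also be wedged together, and the reduced cylinder on $V$ is a selector for $(V,V)$.

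Next we treat one pair of small graphs with grades in $\{1,2\}$. Let $B^0$ have two vertices $*,a$ of grade $1$. Let $B^1$ have vertices $*,b$ of grade $1$, and an edge $*b$ and a vertex $c$ of grade $2$. Put $R=B^0\vee B^1$. Form $Q_0$ from $R$ by adding a vertex $y$ and edges $*y$, $yb$ of grade $1$, and the triangle $*yb$ and edge $*c$ of grade $2$. Form $Q_1$ from $R$ by adding the edge $*a$ of grade $1$. Each inclusion $B^q\subseteq Q_q$ is an equivalence, and both curves equal $2$ on $[1,\infty)$. Colour $*$ by $0$, the vertices $a,b,c$ by $1$, and $y$ by $2$. Corollary \ref{cor:dim} with $d=2$ gives a selector $\Lambda$ for $(B^0,B^1)$, with the edge $*b$ subdivided.

Now let $W\subseteq V$ be any pair of pointed filtered simplicial sets. For a pointed simplicial set $B$ with levels $B_1\subseteq B_2=B$, define a subcomplex of the smash product $V\wedge B$ by
\[
\Phi(B)=(V\wedge B_1)\cup(W\wedge B_2).
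\]
A point other than the base point takes its grade from $V$ and its literals from $B$. Level $p$ of $\Phi(B)$ is the pushout of $V_p\wedge B_1$ and $W_p\wedge B_2$ along $W_p\wedge B_1$, so $\Phi$ preserves equivalences. Hence $\Phi(\Lambda)$ is a selector for the pair
\[
\Phi(B^0)=V,\qquad \Phi(B^1)=(V\cup CW)\vee W,
\]
where $CW$ is the reduced cone. This cone is contractible at every level $p\ge p_0$. Collapsing it gives a selector for $(V,\ V/W\vee W)$. Exchanging $Q_0$ and $Q_1$ gives one for the reversed pair.

Remove the cells of $V$ other than $*$ one at a time, in order of decreasing dimension, and compose. We obtain selectors in both directions between $V$ and a wedge of spheres $\Delta^e/\partial\Delta^e$, one for each removed cell and with its dimension and grade. For $e=0$ the sphere is $S^0$. By Lemma \ref{lem:match}, after subdivision and enlargement, $X_0$ and $X_1$ give the same wedge. Composing once more gives a selector for the subdivided complexes. Pushing out along the last vertex maps, which are pointed equivalences onto $X_0$ and $X_1$, completes the proof.
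\end{proof}

\subsection{Euler Characteristic Profiles}

With several parameters there may be no least grade. We can add an isolated base vertex, but must then remove its component, whose extent depends on $x$. We do this with a second application of Proposition \ref{prop:words}.

\begin{lemma}\label{lem:hull}
Let $\Sigma\subseteq\R^n$ be the support of a nonempty filtered complex. There is a filtered complex $H$ of dimension at most $n-1$ with support $\Sigma$, such that $H_p$ is contractible for all $p\in\Sigma$.
\end{lemma}

\begin{proof}
This is a cubical variant of the hull complex of \cite{BS}. Let $M$ be the finite set of minimal elements of $\Sigma$, and put $\tau(y)=\max_{a\in M}\min_i(y_i-a_i)$. Then $\Sigma=\{\tau\ge0\}$ and $\partial\Sigma=\{\tau=0\}$. The coordinates of the points of $M$ define a rectangular grid. Let $H$ be the part of $\partial\Sigma$ below the largest grid point. It is a union of grid cells of dimension at most $n-1$. Grade each cell by its largest corner, which lies in $\Sigma$.

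For $p\in\Sigma$, let $p'$ be the largest grid point below $p$. Then $p'\in\Sigma$ and $H_p=\partial\Sigma\cap\{y\le p'\}$. The set $\Sigma\cap\{y\le p'\}$ is star-shaped about $p'$, and $y\mapsto y-\lambda\tau(y)(1,\dots,1)$ deformation retracts it onto $H_p$.
\end{proof}

For a simplicial or cubical complex $K$, define $\Sc(K)$ as follows. Keep the vertices of $K$, and replace each other cell by a sphere of the same dimension and grade, attached at one vertex of that cell. This complex has the profile and support of $K$, and each of its components has a least grade.

\begin{proposition}\label{prop:multi}
If the nonempty $n$-parameter simplicial complexes $X_0,X_1$ have the same profile and support, there is a family $U$ of order $2n$ with $U(x)\simeq X_{s(x)}$.
\end{proposition}

\begin{proof}
Choose $p_0$ below all grades. Let $\widehat X_q$ be the disjoint union of a point $*$ and the cone on $X_q$, with the following grades in $\R^{n+1}$. The point $*$ has grade $(p_0,0)$ and the apex has grade $(p_0,1)$. A simplex $\sigma$ of $X_q$ has grade $(f(\sigma),0)$, and the cone on it has grade $(f(\sigma),1)$. Proposition \ref{prop:pointed} gives a selector for $(\widehat X_0,\widehat X_1)$. Let $T$ be this selector with its grades forgotten. Let $Z\subseteq T$ be the part with last grade coordinate $0$, graded by the first $n$ coordinates.

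The space $T(x)$ has two contractible components, one containing $*$ and the other containing the cone on $X_{s(x)}$. Attach to $T$ a copy of $G$, with sink $q$ at the apex over $X_q$. Name its root $1$, and put $0=*$. Then $T$ is a switch of order $2$. For each minimal element $p$ of the support, attach to both $Z$ and $T$ a further copy of $G$, of grade $p$, with sink $q$ at a vertex of $X_q$ of grade $p$. Call its root $b_p$. None of these attachments changes a homotopy type. The inclusions
\[
\{0\}\subseteq Z^0(x),\qquad X_{s(x)}\subseteq Z^1(x)
\]
are equivalences, and $b_p$ is a fixed vertex of grade $p$ that always lies in $Z^1(x)$.

Let $H$ be given by Lemma \ref{lem:hull} for the common support, and let $H'=\Sc(H)$. Subdivide and enlarge them so that they are matched, with $n$ colours. Each component of $H'$ still has a least grade. Apply Proposition \ref{prop:words} to the pair $(H',H)$ and to $Z\subseteq T$. We obtain a family $E$ of order $2+2(n-1)=2n$. It splits as $E(x)=E^0(x)\sqcup E^1(x)$ according to the position of $z$. Since $H$ is contractible at every point of the support,
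\[
E^1(x)\simeq Z^1(x)\times H\simeq X_{s(x)}.
\]
Moreover, the fixed subcomplex $\{0\}\times H'$ is included in $E^0(x)$ by an equivalence.

For each component $C$ of this copy of $H'$, choose a minimal element $p$ of the support below all grades of $C$, and a simplex $\sigma_p$ of $H$ of grade $p$. Collapse $C$ to the word $(b_p;\sigma_p)$. This is a fixed vertex of grade $p$ that always lies in $E^1(x)$. The quotient is a family $U$ of order $2n$, and the gluing lemma gives
\[
U(x)=E^0(x)\cup_{H'}E^1(x)\simeq E^1(x)\simeq X_{s(x)}. \qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $X_0\not\simeq X_1$ be $n$-parameter filtered complexes of dimension at most $d$, where $n,d\ge1$. Put $r=\min(d,2n)$, and fix a number of machines $k>r$ and an overlap $h$.
\begin{enumerate}
\item If the profiles or the supports of $X_0$ and $X_1$ differ, they can be separated at cost $O(1)$.
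\item Otherwise, every protocol separating them on inputs of size $N$ has cost $\Omega(N^{1/r})$. This holds already for flag complexes of bounded dimension with grades in a fixed finite set.
\end{enumerate}
If the common support has a least element, then (2) holds with $r=\min(d,2)$.
\end{theorem}

\begin{proof}
Part (1) is Proposition \ref{prop:upper}. In part (2) both complexes are nonempty, and we may take them to be coloured simplicial complexes. Corollary \ref{cor:dim} gives a family of order $d$ with $U(x)\simeq X_{s(x)}$. Proposition \ref{prop:multi} gives one of order $2n$. If the support has a least element, Proposition \ref{prop:pointed} gives one of order $2$. Apply Proposition \ref{prop:reduction}.
\end{proof}

\begin{remark}
Machines can simulate a streaming algorithm by passing its memory from one to the next. So in case (2), an algorithm that reads the simplices in an arbitrary order, makes a constant number of passes and separates $X_0$ from $X_1$ needs $\Omega(N^{1/r})$ bits of memory.
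\end{remark}

\subsection{Invariants}

A protocol that computes an invariant must also be correct on intermediate shapes. This allows a simpler argument and a stronger bound.

\begin{theorem}\label{thm:inv}
Fix $k\ge2$, a dimension $d$ and a finite set $\Gamma\subseteq\R^n$. Let $I$ be an invariant of complexes of dimension at most $d$ with grades in $\Gamma$. If $I$ is a function of the profile and the support, it can be computed at cost $O(\log N)$. Otherwise computing it has cost $\Omega(N)$.
\end{theorem}

\begin{proof}
The first claim is Proposition \ref{prop:upper}. For the second, take $X_0,X_1$ with the same profile and support and $I(X_0)\ne I(X_1)$. By Lemma \ref{lem:match} we may assume that they are matched, and identify their vertices. For every grade $p$ that occurs, choose a vertex $v_p$ of grade at most $p$. In order of decreasing dimension, replace the attaching map of each cell of positive dimension and grade $p$ by the constant map to $v_p$. Starting from either $X_0$ or $X_1$, we reach the same complex.

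Some step must therefore change $I$. This step replaces $W\cup_{\varphi_0}\Delta^e$ by $W\cup_{\varphi_1}\Delta^e$, where the cell has some grade $p$ and $\varphi_q:\partial\Delta^e\to W_p$. Form
\[
U=W\cup(\partial\Delta^e\times G)\cup\Delta^e,
\]
by gluing $\partial\Delta^e\times\{q\}$ to $W$ along $\varphi_q$, and $\partial\Delta^e\times\{o\}$ to the boundary of $\Delta^e$. Give the new cells grade $p$. This is a family of order $1$ and dimension at most $d$. Retract $G(x)$ onto the union of its sinks and the path from $o$ to $s(x)$. This shows that $U(x)\simeq W\cup_{\varphi_{s(x)}}\Delta^e$. Proposition \ref{prop:reduction} gives the bound.
\end{proof}

The lower bound is optimal up to a logarithmic factor, since writing out the whole input costs $O(N\log N)$ bits.

\section{Examples with few machines}\label{sec:examples}

Theorem \ref{thm:inv} might suggest that two machines suffice in Theorem \ref{thm:main} as well. They do not, for two different reasons.

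\subsection{Two points and a sphere}

\begin{proposition}\label{prop:two}
Give all cells of $S^0$ and $S^2$ the same grade. These complexes have equal profiles and supports, but two machines can separate them at cost $O(1)$.
\end{proposition}

\begin{proof}
In both cases $H_1(K)=0$, so the Mayer--Vietoris sequence gives
\[
\beta_0(K)=\beta_0(K^1)+\beta_0(K^2)-\beta_0(K^1\cap K^2).
\]
The first machine knows $K^1$ and $K^1\cap K^2$. The second writes the parity of $\beta_0(K^2)$, which decides whether $\beta_0(K)$ is $1$ or $2$.
\end{proof}

\subsection{A simplex with incomparable vertices}

Let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$, where $d\ge1$. Let $X$ be the simplex on $\{0,\dots,d\}$, with the face $\sigma$ in grade $\sum_{i\in\sigma}e_i$.

\begin{proposition}\label{prop:kkm}
The complexes $X$ and $\Sc(X)$ have equal profiles and supports, but $k\le d$ machines can separate them at cost $k$.
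\end{proposition}

\begin{proof}
Each machine reports whether every component of its piece has an index $i$ such that all grades in that component are at least $e_i$.

Suppose that $K\simeq\Sc(X)$. A filtered map $K\to\Sc(X)$ sends each component of $K$ into the component of some vertex $i$, where all grades are at least $e_i$. Filtered maps do not increase grades, so every machine says yes.

Suppose that $K\simeq X$ and every machine says yes. Choose an index for every component of every piece, and a filtered map $g:X\to K$. Let $C_i\subseteq X$ be the preimage of the union of the components with index $i$. These sets are closed and cover $X$. A point of the face $\sigma$ can lie in $C_i$ only if $e_i\le\sum_{j\in\sigma}e_j$, that is, only if $i\in\sigma$. So each face $\sigma$ is covered by the $C_i$ with $i\in\sigma$. By the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}, all the $C_i$ have a common point. Its image lies in $d+1$ components with different indices, and these must belong to different pieces. This contradicts $k\le d$.
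\end{proof}

Let $\kappa(n,d)$ be the least $k$ with the following property: $k$ machines need $N^{\Omega(1)}$ bits to separate any two inequivalent $n$-parameter complexes of dimension at most $d$ with equal profiles and supports.

\begin{corollary}\label{cor:kappa}
For all $n,d\ge1$,
\[
\min\bigl(d+1,\max(3,n)\bigr)\le\kappa(n,d)\le\min(d+1,2n+1).
\]
In particular $\kappa(1,d)=3$ for $d\ge2$, and $\kappa(n,d)=d+1$ if $n>d$ or $d\le2$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:main}. One machine separates a point from the disjoint union of a point and a circle, so $\kappa\ge2$. Proposition \ref{prop:two} gives $\kappa\ge3$ for $d\ge2$. For $n\ge2$, Proposition \ref{prop:kkm} in dimension $\min(d,n-1)$, with any unused parameters set to zero, gives $\kappa\ge\min(d+1,n)$.
\end{proof}

\section{Stability of distributed invariants}

Let $n=1$ and fix a coefficient field. Write $W_1(X,Y)$ for the sum, over all degrees, of the $1$-Wasserstein distances between the persistence diagrams of $X$ and $Y$, using the maximum norm in the plane. Write $W_\infty(X,Y)$ for the largest of the bottleneck distances. D{\l}otko and Gurnari \cite{DG} proved that
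\[
\|\ECC(X)-\ECC(Y)\|_1\le 2\,W_1(X,Y).
\]
Apart from the minimum, no cheaply distributed invariant with this Lipschitz constant separates shapes better than the ECC does.

\begin{theorem}\label{thm:stab}
Let $I$ be an invariant of one-parameter complexes with values in a metric space, and let $\varepsilon\ge0$. Assume that, for every bound on the dimension and every finite set of grades, three machines can compute $I$ to within $\varepsilon$ at cost $o(\sqrt N)$. Let $X,Y$ be nonempty complexes with the same minimum grade.
\begin{enumerate}
\item If $I$ is $C$-Lipschitz for $W_1$, with $C>0$, then
\[
\operatorname{dist}(I(X),I(Y))\le\frac C2\,\|\ECC(X)-\ECC(Y)\|_1+2\varepsilon .
\]
\item If $I$ is uniformly continuous for $W_\infty$ and $\chi(X)=\chi(Y)$, then $\operatorname{dist}(I(X),I(Y))\le2\varepsilon$.
\end{enumerate}
Both conclusions hold with $\varepsilon=0$ if instead two machines can compute $I$ exactly at cost $o(N)$.
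\end{theorem}

\begin{proof}
Put $g=\ECC(Y)-\ECC(X)$. We may assume $\chi(X)=\chi(Y)$, since otherwise $\|g\|_1=\infty$. Then $g$ is an integer step function that vanishes below the common minimum $t_0$ and for large arguments. Given $\delta>0$, write it as a finite sum $\sum\pm\mathbf 1_{[a_i,b_i)}$ with $t_0\le a_i<b_i\le a_i+\delta$ and $\sum(b_i-a_i)=\|g\|_1$.

Attach one piece for each term to a vertex of $X$ of grade $t_0$. For a positive term, attach an edge of grade $b_i$ whose free end has grade $a_i$. For a negative term, attach a loop of grade $a_i$ bounding a disc of grade $b_i$. The resulting complex $X'$ has the curve and the support of $Y$. Its diagrams are those of $X$ with the points $(a_i,b_i)$ added. Matching these points to the diagonal gives
\[
W_1(X,X')\le\tfrac12\|g\|_1,\qquad W_\infty(X,X')\le\tfrac12\delta .
\]
If $I(X')$ and $I(Y)$ were more than $2\varepsilon$ apart, the assumed protocol would separate $X'$ from $Y$, contrary to Theorem \ref{thm:main}. The triangle inequality gives (1), and letting $\delta\to0$ gives (2). Under the alternative assumption, $I(X')=I(Y)$ by Theorem \ref{thm:inv}.
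\end{proof}

\section{Point clouds and images}

\subsection{Vietoris--Rips complexes}

The hard inputs of Proposition \ref{prop:reduction} are induced subcomplexes of one flag complex $\widetilde U$, with the filtration determined by the vertices. Let $\nu$ be the largest degree in its graph. Represent each vertex by the indicator vector of its incident edges, padded with private coordinates so that it has exactly $\nu$ ones. Adjacent vertices are then at distance $\sqrt{2\nu-2}$, and all other pairs at distance $\sqrt{2\nu}$.

Theorems \ref{thm:main} and \ref{thm:inv} therefore hold for Vietoris--Rips complexes of Euclidean point clouds at a given radius, filtered by $n$ functions on the points. Here the ambient dimension grows with $N$, and the radius is not one of the parameters.

\subsection{Cubical complexes}

For images we can keep the ambient dimension fixed. As in \cite{DG}, a sublevel set of a grayscale image is the union of the closed voxels with value at most the threshold. Two machines hold the two halves of an image with $L^D$ voxels, overlapping in a fixed number of layers.

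\begin{theorem}\label{thm:image}
Let $D\ge2$, and let $I$ be a function of the persistence diagrams of $D$-dimensional grayscale images over a fixed field. Suppose that, for every finite set of gray levels, the two machines can compute $I$ at cost $o(L^{D-1})$. Then $I$ is a function of the ECC and the minimum gray level.
\end{theorem}

\begin{proof}
Fix the minimum $t_0$. The barcode of an image consists of $[t_0,\infty)$ in degree $0$ and a multiset $B$ of finite bars $[a,b)_i$, with $a\ge t_0$ and degree $0\le i<D$. We show that every such $B$ occurs, and that $I$ is unchanged by the moves
\begin{align}
B+[a,c)_0&\longleftrightarrow B+[a,b)_0+[b,c)_0, \label{eq:split}\\
B&\longleftrightarrow B+[a,b)_i+[a,b)_{i+1}\qquad(0\le i\le D-2). \label{eq:pair}
\end{align}
This suffices. Modulo \eqref{eq:pair} every bar has an additive inverse, and $[a,b)_i=(-1)^i[a,b)_0$. Modulo \eqref{eq:split}, a signed sum of bars of degree $0$ is determined by the corresponding sum of indicator functions.

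It is enough to construct filtered subcomplexes of the cubical grid $\Z^D$ whose last level is contractible. Indeed, complete such a complex to a box, using one large gray level, and put a voxel of side $1/2$ at the centre of each cell, with the value of that cell. The sublevel sets of this image are the $1/4$-neighbourhoods of the sublevel complexes in the maximum norm, so the barcode is unchanged.

Let the cut be $y_2=0$, and choose an integer $\eta$ such that the overlap lies well inside $|y_2|<\eta-1$. Give the slab $\{y_1\le-2,\ y_2=\eta\}$ the value $t_0$. For each bar $[a,b)_i$ in $B$, stand a separate $(i+1)$-cube on the slab. Give it value $b$, and give the part of its boundary outside the slab value $a$. This realizes $B$.

Next we draw a switch in the $(y_1,y_2)$-plane for two bit strings $x^1,x^2$ indexed by $0\le j<w$. It has a \emph{bottom path} from $(0,-\eta-1)$ to $(2w,-\eta-1)$. For each $j$ it has a path from $(2j,\eta-1)$ down to $(2j,-\eta)$, and a path from $(2j+1,-\eta)$ up to $(2j+1,\eta)$ and on to $(2j+2,\eta)$. Finally, a unit edge leaves $(2j,\eta)$, downwards if $x^1_j=1$ and to the right otherwise. Another leaves $(2j,-\eta)$, downwards if $x^2_j=1$ and to the right otherwise. The result consists of two trees, directed towards the sinks $\mathbf 0=(2w,\eta)$ and $\mathbf 1=(2w,-\eta-1)$. The root $(0,\eta)$ reaches $\mathbf 1$ exactly when the strings intersect, that is, when $x^1_j=x^2_j=1$ for some $j$. Each half of the picture depends on only one string. We take $w=\Theta(L)$ and use $\Theta(L^{D-2})$ parallel copies with separate bits.

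For \eqref{eq:split}, index the copies by a lattice path that fills a box in $\Z^{D-2}$, and reflect every second copy from left to right. Join the sink $\mathbf 0$ of each copy to the root of the next, and its sink $\mathbf 1$ to the start of the next bottom path. This is one switch for strings of length $\Theta(L^{D-1})$. Give its final sink $\mathbf 0$ value $a$ and all its other cells value $b$. Join its root to the slab by a path of value $b$, and join its two final sinks by a vertical path of value $c$. The added bars are $[a,c)_0$ if the strings intersect, and $[a,b)_0+[b,c)_0$ otherwise.

For \eqref{eq:pair}, keep the copies separate, two units apart. In each one, join the root to the start of the bottom path through the column $y_1=-1$. The resulting graph $J$ is a tree if its strings do not intersect. Otherwise it is homotopy equivalent to the disjoint union of a point and a circle. Let $Q$ be its bounding rectangle. Give value $a$ to
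\[
(J\times[0,1]^i)\cup(Q\times\partial[0,1]^i),
\]
which is homotopy equivalent to the $i$-fold suspension of $J$. Give value $b$ to the rest of $Q\times[0,1]^i$, and join $J$ to the slab by an edge of value $a$. If the full strings do not intersect, no bar is added. If they intersect exactly once, the added bars are $[a,b)_i+[a,b)_{i+1}$.

If either move changed $I$, Theorem \ref{thm:disj} would give a lower bound of $\Omega(L^{D-1})$.
\end{proof}

\section{Conclusions}

With sufficiently many machines, two filtered homotopy types can be told apart with little communication exactly when their Euler Characteristic Profiles or their supports differ. For one parameter three machines are enough, and the ECC together with the minimum of the filtration is all that can be recovered cheaply. Up to that minimum, the $L_1$ distance studied in \cite{DG} is also the largest distance that such an invariant can provide with the same Wasserstein stability constant.

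These are worst-case statements about homotopy invariants. They do not exclude efficient methods for restricted classes of data, or for summaries that use the geometry of the complex. Two quantitative questions remain open. We do not know the best exponent in Theorem \ref{thm:main} when $r\ge2$. And for $d\ge3$ and $2\le n\le d$, Corollary \ref{cor:kappa} determines the threshold $\kappa(n,d)$ only up to a constant factor.

\end{document}
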